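# Dynamical privacy for average consensus with public output masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output mask is a local, time-varying map that an agent applies to its state before broadcasting it. Altafini showed that one four-parameter family of masks preserves average consensus on a fixed, strongly connected, weight-balanced graph. His privacy guarantee requires that the form of the mask be secret and that no closed in-neighborhood contain another. We extend the result to all continuous nondecreasing masks and to time-varying weight-balanced graphs, and we remove the secrecy of the form. States and outputs converge to the average from all initial data if and only if the mask tends to the identity and every cut has infinite total weight. Under these conditions, and with weights known in advance, any such mask can be completed with finitely many secret numbers. Each of finitely many given passive observers, hearing at least one output in full, then learns only what it would learn under every vanishing mask. For constant weights, two numbers per agent suffice against all coalitions at once. In contrast, if the form of the four-parameter mask is known and its decay rates are generic, a single noiseless output determines all initial states up to an automorphism of the known weighted graph.

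## 1 Introduction

A network computes an average privately when its agents agree on the mean of their initial states while those states stay unknown to whoever listens to the messages. Three approaches to this task are relevant here. The first is differential privacy [4], which rules out exact convergence if the observer hears every message [13]. The second perturbs the broadcast states in a way that leaves the limit unchanged [5, 12, 14]. It protects an agent provided the observer misses one of the signals entering or leaving it. The third uses secret quantities attached to individual edges [7, 8, 16], an idea recently applied also to dynamic consensus [11]. It works under weaker conditions on the graph, but needs point-to-point channels.

Dynamical privacy, introduced by Altafini [1, 2], belongs to the second group. Theorem 1 of [1] concerns the system $\dot x=-Ly$, with $L$ a constant irreducible weight-balanced Laplacian and

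$$y_i=(1+\phi_ie^{-\sigma_it})(x_i+\gamma_ie^{-\delta_it}),\qquad \phi_i,\sigma_i,\delta_i>0,\quad\gamma_i\ne0. \tag{1}$$

It states that the average is a global attractor, and that the system is private if no closed in-neighborhood contains another. The form of the mask is assumed to be hidden from the other agents. The aim of this paper is to determine which monotone masks preserve consensus, and how much they can hide once their form is public.

Theorem 1 below answers both questions for weight-balanced graphs with locally integrable weights. A continuous nondecreasing mask preserves average consensus exactly when it tends pointwise to the identity and every cut has infinite total weight. No decay rate, Lipschitz bound or uniform connectivity is needed. If the weights are known in advance, any such mask can be completed with finitely many secret parameters so that, for each observer in a given finite list, the initial states compatible with its view fill an explicit affine subspace. No vanishing mask can leave a larger set. Random parameters give differential privacy along this subspace, with exact convergence.

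Some modification of (1) is necessary. Theorem 2 shows that, for generic decay rates, an observer who knows the form (1) and the weights can recover every initial state, up to a graph automorphism, from one noiseless output. This holds on every strongly connected weight-balanced graph, so the condition on neighborhoods then gives no protection.

Technically, convergence rests on an error bound that does not depend on the weights. Its proof adapts the sums of ordered states used by Hendrickx and Tsitsiklis [9], and is combined with the classical $\ell_1$ contraction of compartmental systems [10]. Privacy comes from a shift symmetry of the completed mask. The recovery result comes from the poles of the Laplace transform of an output.

The closest earlier results concern additive perturbations and constant weights. Mo and Murray [12] identified the subspace that their scheme discloses and proved it minimal in that setting. Rezazadeh and Kia [14] characterized convergence and individual privacy when the perturbations range over an infinite-dimensional class. Esteki and Kia [5] obtained individual privacy with one secret number per agent. Their algorithm can be rewritten as an additive mask with a common decay rate, and our symmetry extends their indistinguishable executions to nonlinear masks and time-varying weights. Under the condition on neighborhoods, a small public variation of the weights can hide strictly more than the constant-weight optimum (Corollary 2 and Example 1). We know of no earlier counterpart of Theorem 2.

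## 2 Preliminaries

Let $n\ge2$, let $e_i$ be the coordinate vectors, and let $\mathbf 1$ be the vector of ones. A *balanced Laplacian* is a matrix function $L(t)$ on $\mathbb R_+=[0,\infty)$ with $L\mathbf 1=L^T\mathbf 1=0$ and $L_{ij}=-a_{ij}$ for $i\neq j$, where the $a_{ij}\ge0$ are locally integrable. Agent $i$ receives from agent $j$ when $a_{ij}>0$. For a nonempty proper set $I$ of agents, balance gives

$$w_I:=\sum_{i\in I,\,j\notin I}a_{ij}=\sum_{i\in I,\,j\notin I}a_{ji},\qquad -\sum_{i\in I}(Ly)_i=\sum_{i\in I,\,j\notin I}(a_{ij}y_j-a_{ji}y_i). \tag{2}$$

We call $L$ *persistently connected* if $\int_0^\infty w_I\,dt=\infty$ for every such $I$. For constant $L$ this is irreducibility. Solutions of differential equations are locally absolutely continuous and satisfy the equation almost everywhere (a.e.).

**Lemma 1.** *Let $h(t,x)$ have components $h_i(t,x_i)$ that are continuous, and nondecreasing in $x_i$. If $\dot x=-Lh(t,x)$ and $\dot z=-Lh(t,z)+f$ with $f$ locally integrable, then*
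$$\|x(t)-z(t)\|_1\le\|x(s)-z(s)\|_1+\int_s^t\|f\|_1,\qquad t\ge s.$$
*In particular, $\dot x=-Lh(t,x)$ has a unique solution on $[t_o,\infty)$ for each initial condition.*

**Proof.** Put $u_i=\operatorname{sgn}(x_i-z_i)$, with $\operatorname{sgn}0=0$, and $d=h(t,x)-h(t,z)$. Monotonicity gives $u_jd_j=|d_j|$. Hence, a.e.,
$$\frac{d}{dt}\|x-z\|_1=-u^TLd-u^Tf=\sum_{i\ne j}a_{ij}(u_id_j-|d_j|)-u^Tf\le\|f\|_1 .$$
Local solutions exist by Carathéodory's theorem. The choice $f=0$ gives uniqueness. The choice $z=0$, $f=Lh(t,0)$ gives
$$\|x(t)\|_1\le\|x(s)\|_1+\int_s^t\|L(r)h(r,0)\|_1\,dr, \tag{3}$$
which excludes blow-up. ∎

The next lemma replaces the usual quadratic Lyapunov function. For $\theta>0$, $\eta=\mathbf 1^Tx/n$ and any set $I$ of agents, define
$$D_I=\sum_{i\in I}(x_i-\eta)-\frac\theta2|I|(n-|I|),\qquad V_\theta=\max_I D_I .$$
The empty set and the full set give $D_I=0$, so $V_\theta\ge0$. Singletons and their complements give
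$$\|x-\eta\mathbf 1\|_\infty\le V_\theta+\theta(n-1)/2. \tag{4}$$

**Lemma 2.** *Let $\dot x=-L(t)y$ with $y$ continuous.*

*(a) $V_\theta$ is nonincreasing on any interval on which $\|y-x\|_\infty\le\theta/2$.*

*(b) If $L$ is persistently connected, then*
$$\limsup_{t\to\infty}\|x-\eta\mathbf 1\|_\infty\le(n-1)\limsup_{t\to\infty}\|y-x\|_\infty .$$

**Proof.** Balance makes $\eta$ constant. Suppose that $\|y-x\|_\infty\le\epsilon$ and that a nonempty proper set $I$ has $D_I\ge V_\theta-\rho$. For $i\in I$ and $j\notin I$,
$$x_j-x_i+\theta=D_{I\setminus\{i\}}+D_{I\cup\{j\}}-2D_I\le2\rho .$$
Thus $y_i-y_j\ge\theta-2\rho-2\epsilon$, and (2) yields
$$\dot D_I\le-(\theta-2\rho-2\epsilon)\,w_I. \tag{5}$$
At almost every time, $\dot V_\theta=\dot D_I$ for every maximizing set $I$. So (5) with $\rho=0$ proves (a).

For (b), we may assume that the right side is finite. Take $\epsilon>\limsup\|y-x\|_\infty$ and $\theta>2\epsilon$. By (a), $V_\theta$ eventually decreases to a limit $v$. Suppose $v>0$, and choose $\rho\in(0,v)$ with $\theta-2\rho-2\epsilon>0$. For large $t$ we have $V_\theta\le v+\rho/2$, so (5) holds whenever $D_I\ge v-\rho/2$. Since $\int w_I=\infty$, each $D_I$ eventually reaches $(-\infty,v-\rho/2]$ and stays there. This contradicts $V_\theta\to v$. Hence $v=0$, and (b) follows from (4) as $\epsilon$ and $\theta$ decrease to their lower bounds. ∎

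For disturbances added directly to $\dot x$, a bound of this kind requires uniform connectivity [15]. Here the error passes through $L$, and persistence is enough.

## 3 Problem formulation

We consider the masked system of [1] with time-varying weights:
$$\dot x=-L(t)y,\qquad y_i=h_i(t,x_i,\pi_i),\qquad x(t_o)=x_o. \tag{6}$$
Write $\eta=\mathbf 1^Tx_o/n$. The weights and the functions $h_i$ are public. Only $x_{o,i}$ and the parameter $\pi_i$ are secrets of agent $i$. In statements about privacy, $t_o=0$.

### 3.1 Output masks

**Definition 1.** A *monotone mask* is a collection of continuous functions $g_i(t,x_i)$, each nondecreasing in $x_i$. It is *vanishing* if $g_i(t,c)\to c$ as $t\to\infty$, for every $i$ and every $c\in\mathbb R$.

A vanishing mask converges uniformly on bounded intervals, because its values there lie between its values on a finite grid. We impose no privacy axioms on $g$. Privacy will come from the following construction.

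**Definition 2.** Let $E$ be a finite-dimensional space of continuous, compactly supported functions on $\mathbb R_+$. Let $F_i$ be the span of the functions
$$t\mapsto\int_t^\infty L_{iu}(s)\psi(s)\,ds,\qquad \psi\in E,\quad 1\le u\le n.$$
The *completion* of $g$ by $E$ is the family
$$h_i(t,x_i,\pi_i)=g_i\big(t,x_i+\alpha_i(t)\big)+\beta_i(t),\qquad \pi_i=(\alpha_i,\beta_i)\in F_i\times E. \tag{7}$$

Each $F_i$ is finite-dimensional, and (7) agrees with $g$ after a finite time. So the completion of a vanishing monotone mask consists of vanishing monotone masks. To form $F_i$, agent $i$ needs $E$ and its own weights on the supports of the functions in $E$.

### 3.2 Examples of output masks

**Vanishing affine mask.** The mask (1) is monotone and vanishing.

**Nonlinear masks.** So are $x_i+x_i^3/\log(2+t)$, which is not globally Lipschitz and decays slowly, and the saturation of $x_i$ to $[-t,t]$, which transmits nothing at $t=0$. Different agents may use different masks.

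**Two-parameter completion.** Let $L$ be constant and irreducible. Let $E$ be spanned by one function $\psi$ with $\int_0^\infty\psi=1$, and put $\Psi(t)=\int_t^\infty\psi$. Then (7) becomes
$$h_i=g_i\big(t,x_i+\alpha_i\Psi(t)\big)+\beta_i\psi(t),\qquad(\alpha_i,\beta_i)\in\mathbb R^2. \tag{8}$$
This construction does not use the weights.

### 3.3 Dynamically private systems

**Definition 3.** An *observer* consists of a possibly empty coalition $C$ of agents and relatively open sets $U_1,\dots,U_n\subseteq\mathbb R_+$. It hears $y_i(t)$ for $t\notin U_i$. We require that:

- at least one $U_i$ is empty;
- for $j\in C$, the set $U_j$ is empty and $a_{ji}=0$ a.e. on $U_i$ for every $i\ne j$.

Its *view* consists of the signals it hears and the pairs $(x_{o,j},\pi_j)$ for $j\in C$. A state $x_o'$ is *compatible* with $(x_o,\pi)$ if $(x_o',\pi')$ produces the same view for some $\pi'$.

Thus an observer is passive, and hears at least what its coalition sends and receives. It is *static* if each $U_i$ is $\emptyset$ or $\mathbb R_+$. In that case $U$ denotes the set of unheard agents. The value $x_{o,i}$ is *indiscernible* if the $i$th coordinate takes every real value on the compatible set.

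Two subspaces describe what can be hidden from an observer. The first is
$$\mathcal H=\Big\{\int_0^\infty L(t)b(t)\,dt:\ \text{each } b_i\text{ is continuous with compact support in }U_i\Big\}.$$
By the fundamental lemma of the calculus of variations,
$$q\perp\mathcal H\iff q^TL(t)e_u=0\ \text{ a.e. on }U_u\text{, for every }u. \tag{9}$$
For the second, join $u$ and $i$ by an undirected edge if $a_{iu}>0$ on a subset of $U_u$ of positive measure. Let $\mathcal H^*$ be the space of vectors with zero sum on each connected component of this graph. Since $Le_u=\sum_{i\neq u}a_{iu}(e_u-e_i)$, we have $\mathcal H\subseteq\mathcal H^*$.

To compare masks with other schemes, define a *broadcast protocol* to be one rule per agent. Rule $i$ is an arbitrary set of admissible triples, each consisting of $x_{o,i}$, a sent signal $y_i$, and the received signals $y_u$ restricted to $\{a_{iu}>0\}$, up to null sets. A *run* is a choice of initial states and signals obeying all the rules. The protocol is *correct* if $y\to\eta\mathbf 1$ in every run. This allows memory and private random choices, but not shared keys.

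**Proposition 1.** *Consider two runs that agree on all the signals heard by an observer.*

*(a) If both solve (6), possibly with different masks, and in each the states and outputs converge to that run's average, then $x_o'-x_o\in\mathcal H$.*

*(b) If both are runs of a correct broadcast protocol, then $x_o'-x_o\in\mathcal H^*$.*

**Proof.** One output is heard in full, so the two averages agree.

(a) Let $q\perp\mathcal H$. The difference $y_u'-y_u$ vanishes outside $U_u$, so (9) gives $q^T(\dot x'-\dot x)=0$ a.e. Since $x'-x\to0$, we get $q^T(x_o'-x_o)=0$.

(b) Let $J$ be a component. Take the agents in $J$ from the second run and the others from the first. Every signal passing between $J$ and its complement is heard a.e., so it is the same in both runs. The mixture is therefore a run. Its fully heard output is unchanged, and hence so is its average. Thus $\sum_{i\in J}x_{o,i}'=\sum_{i\in J}x_{o,i}$. ∎

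Part (a) is a time-varying form of the disclosure bounds in [12, 14]. Part (b) is the standard cut-and-paste argument of secure computation; see [3], and [6] for partial broadcast.

**Definition 4.** A family of vanishing masks is *optimally private* for an observer if the compatible set equals $x_o+\mathcal H$ for all $x_o$ and $\pi$.

## 4 Privacy-preserving average consensus

**Theorem 1.** *Let $L(t)$ be a balanced Laplacian and $g$ a monotone mask.*

*(i) The system (6) with $h=g$ satisfies $x(t)\to\eta\mathbf 1$ and $y(t)\to\eta\mathbf 1$ for all $t_o$ and $x_o$ if and only if $g$ is vanishing and $L$ is persistently connected.*

*Assume these two conditions, and fix finitely many observers. There is a space $E$, depending only on $L$ and the observers, such that the completion (7) reaches average consensus for every $\pi$ and has the following properties for each of these observers.*

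*(ii) It is optimally private. More precisely, there is a linear map $\tau$ on $\mathcal H$, independent of $g$, such that $(x_o+d,\pi+\tau(d))$ and $(x_o,\pi)$ give the same view for all $x_o$, $\pi$ and $d\in\mathcal H$.*

*(iii) Fix bases of $E$ and the $F_i$, and draw the coordinates of $\pi$ independently with density $e^{-|r|/\nu}/(2\nu)$, where $\nu>0$. For every $x_o$, every $d\in\mathcal H$ and every measurable set $A$ of views,*
$$\mathbb P[\operatorname{view}(x_o+d,\pi)\in A]\le e^{\|\tau(d)\|_1/\nu}\,\mathbb P[\operatorname{view}(x_o,\pi)\in A].$$

**Proof.** *Boundedness.* Assume only that $g$ is vanishing. Choose $T$ such that $|g_i(t,c)-c|\le1/2$ for all $i$, $|c|\le n$ and $t\ge T$. Let $z$ be the solution with $z(T)=0$. As long as $\|z\|_\infty\le n$, Lemma 2(a) keeps $V_1(z)=0$, and (4) gives $\|z\|_\infty\le(n-1)/2$. By continuity, this bound holds for all $t\ge T$.

Comparing any solution with $z$ by Lemma 1 gives $\|x(t)\|_1\le\|x(s)\|_1+n(n-1)$ for $t\ge s\ge T$. Together with (3) on $[0,T]$, this yields
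$$\|x(t)\|_1\le\|x_o\|_1+B,\qquad t\ge t_o, \tag{10}$$
with $B$ independent of $t_o$ and $x_o$.

*Sufficiency in (i).* By (10) and locally uniform convergence of the mask, $y-x\to0$. Lemma 2(b) gives $x\to\eta\mathbf 1$, and so $y\to\eta\mathbf 1$.

*Necessity in (i).* Fix $c$ and $\epsilon>0$, and let $x^\pm$ be the solutions starting from $(c\pm\epsilon)\mathbf 1$. Eventually $x_i^-<c<x_i^+$, and therefore $y_i^-\le g_i(t,c)\le y_i^+$. Since $y_i^\pm\to c\pm\epsilon$ and $\epsilon$ is arbitrary, $g$ is vanishing.

Now suppose that $\int_0^\infty w_I<\infty$, and start from the indicator vector of $I$. By (10), $\|y\|_\infty\le B'$ with $B'$ independent of $t_o$. By (2), the sum $\sum_{i\in I}x_i$ changes by at most $2B'\int_{t_o}^\infty w_I$. For large $t_o$ it cannot move from $|I|$ to $|I|^2/n$, so average consensus fails.

*Proof of (ii).* For each observer choose a basis $d^k=\int_0^\infty Lb^k$ of $\mathcal H$, with $b^k$ as in the definition of $\mathcal H$. Let $E$ be the span of all components of all these $b^k$. Part (i) applies to every completed mask. By Proposition 1(a), the compatible set is then contained in $x_o+\mathcal H$.

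Conversely, for $d=\sum c_kd^k$ put
$$b=\sum c_kb^k,\qquad \xi(t)=\int_t^\infty L(s)b(s)\,ds,\qquad \tau_i(d)=(-\xi_i,b_i)\in F_i\times E .$$
Let $(x,y)$ be the solution for $(x_o,\pi)$, and set $x'=x+\xi$ and $y'=y+b$. Then $x'(0)=x_o+d$, and
$$\dot x'=-Ly-Lb=-Ly',\qquad g_i(t,x_i'+\alpha_i-\xi_i)+\beta_i+b_i=y_i'.$$
By uniqueness, $(x',y')$ is the solution for $(x_o+d,\pi+\tau(d))$. The heard signals are unchanged, since $b_i=0$ outside $U_i$. For $j\in C$ we have $b_j=0$ and $(Lb)_j=0$ a.e., so $d_j=0$ and $\tau_j(d)=0$. Hence the two views coincide.

*Proof of (iii).* By (3) and Lemma 1, each $y_i(t)$ depends continuously on $\pi$. The view is therefore measurable for the product $\sigma$-field. By (ii),
$$\operatorname{view}(x_o+d,\pi)=\operatorname{view}(x_o,\pi-\tau(d)).$$
As for the Laplace mechanism [4], the densities of $\pi-\tau(d)$ and $\pi$ differ by a factor of at most $e^{\|\tau(d)\|_1/\nu}$. ∎

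We now specialize to the setting of [1]. Let $N[i]$ consist of $i$ and its in-neighbors. Agent $j$, acting alone, is the static observer with $C=\{j\}$ and $U$ the complement of $N[j]$.

**Corollary 1.** *Let $L$ be constant, balanced and irreducible, and let $g$ be any vanishing monotone mask.*

*(a) The system with mask $g$, or with any fixed mask (8), converges to $\eta\mathbf 1$ as $t-t_o\to\infty$, uniformly in $t_o$ and in $x_o$ on bounded sets.*

*(b) The family (8) is optimally private for all static observers at once. Here $\mathcal H=\{Lv:\operatorname{supp}v\subseteq U\}$ has dimension $|U|$, and $\|\tau(Lv)\|_1=\|Lv\|_1+\|v\|_1$.*

*(c) Under (8), $x_{o,i}$ is indiscernible for agent $j$ if and only if $N[i]\not\subseteq N[j]$.*

**Proof.** Let $\lambda>0$ be the second smallest eigenvalue of $(L+L^T)/2$. For $\|x_o\|_1\le r$, variation of constants on $\mathbf 1^\perp$ and (10) give
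$$\|x(t)-\eta\mathbf 1\|_2\le e^{-\lambda(t-t_o)}\|x_o-\eta\mathbf 1\|_2+\|L\|_2\int_{t_o}^te^{-\lambda(t-s)}\varepsilon(s)\,ds,$$
where $\varepsilon(s)=\sup_{\|z\|_1\le r+B}\|h(s,z)-z\|_2$. This function is bounded and tends to zero, which proves (a).

For (b), take $b=\psi v$ in the proof of Theorem 1, so that $\xi=\Psi Lv$. The dimension is $|U|$ because $\ker L=\operatorname{span}(\mathbf 1)$ and $U$ omits some agent. Finally, the $i$th coordinate is nonzero on $\mathcal H$ exactly when $N[i]$ meets $U$, which proves (c). ∎

Taking $g$ to be (1) gives the conclusions of [1, Theorem 1] for the completed mask, with uniformity understood on bounded sets of initial states. The form of the mask and all four original parameters may now be public.

**Remark 1.** One secret number entering linearly is not enough in general. Let $L$ be as in Corollary 1, with agents $1,2,3$ pairwise joined in both directions. Consider masks $m_i(t)(x_i+r_i(t)+\pi_ik_i(t))$, where $\pi_i\in\mathbb R$ and the public continuous functions satisfy $m_i>0$, $m_i\to1$ and $r_i,k_i\to0$. Suppose that, for $u=1,2,3$, the state $x_o+Le_u$ is compatible for the observer with $C=\emptyset$ and $U=\{u\}$.

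Only $y_u$ changes, so $x'-x=W_u(t)Le_u$ with $W_u(0)=1$, $\dot W_u=y_u-y_u'$ and $W_u\to0$. At the other two agents, $y_i'=y_i$ reads $a_{iu}W_u=(\pi_i'-\pi_i)k_i$. Hence $W_1=W_2=W_3=:W$, and $k_1,k_2,k_3$ are multiples of $W$. It follows that $\dot W=-c_um_uW$ for constants $c_u\neq0$. Letting $t\to\infty$ in $c_1m_1=c_2m_2=c_3m_3$ forces $m_1=m_2=m_3$. This fails for the gains in (1) when the $\sigma_i$ are distinct.

With constant weights, $\mathcal H$ can be much smaller than $\mathcal H^*$. A short public variation of the weights closes the gap.

**Corollary 2.** *Let $L$ and $g$ be as in Corollary 1, and let $T,\epsilon>0$. There is a smooth balanced Laplacian $\tilde L(t)$, with the same edges as $L$, such that $\|\tilde L(t)-L\|_2\le\epsilon$, $\tilde L(t)=L$ for $t\ge T$, and $\mathcal H=\mathcal H^*$ for every static observer. With these weights, one completion of $g$ leaves every static observer as large a compatible set as any correct broadcast protocol on the graph can.*

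**Proof.** Each edge $u\to i$ lies on a simple directed cycle. The unit-weight Laplacian $L^{iu}$ of that cycle is balanced and satisfies $L^{iu}e_u=e_u-e_i$. Put $\tilde L=L+\sum\chi_{iu}(t)L^{iu}$, where the $\chi_{iu}\ge0$ are small, nonzero smooth functions with disjoint supports in $(0,T)$.

Let $q\perp\mathcal H$ and $u\in U$. For $t>T$, (9) gives $q^TLe_u=0$. Where $\chi_{iu}>0$, it then gives $q_u=q_i$. So $q$ is constant on components, that is, $q\perp\mathcal H^*$. Since there are finitely many static observers, Theorem 1 and Proposition 1(b) complete the proof. ∎

Disclosing only sums over components is the kind of guarantee obtained in [8] from secret messages on individual edges; see also [16]. Corollary 2 obtains it from one broadcast signal per agent.

It remains to show that (1) fails without a completion. Let $\mathbb K\subset\mathbb C$ be a countable, algebraically closed field. Call the rates in (1) *nonresonant* if no nontrivial integer combination of $\sigma_1,\dots,\sigma_n,\delta_1,\dots,\delta_n$ belongs to $\mathbb K$. Rates drawn independently from atomless distributions are nonresonant with probability one.

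**Theorem 2.** *Let $L$ and $L'$ be constant, irreducible, balanced $n\times n$ Laplacians with entries in $\mathbb K$. Consider the systems $(L,x_o,\pi)$ and $(L',x_o',\pi')$ with masks (1), where $\pi_i=(\phi_i,\sigma_i,\gamma_i,\delta_i)$. Assume that the rates of the first system are nonresonant. If $y_1=y_1'$ on an interval of positive length, then there is a permutation $p$ with $p(1)=1$ and*
$$L'_{p(i)p(j)}=L_{ij},\qquad\pi'_{p(i)}=\pi_i,\qquad x'_{o,p(i)}=x_{o,i}\qquad\text{for all }i,j.$$

**Proof.** The outputs are real analytic, so $y_1=y_1'$ on $\mathbb R_+$. They are bounded by Theorem 1.

*Step 1: poles and residues.* Put $z_i=x_i+\gamma_ie^{-\delta_it}$. For $\operatorname{Re}s<0$, let $Z(s)=\int_0^\infty e^{st}z(t)\,dt$, and define $Y$ from $y$ in the same way. Set
$$P_k=\frac{\gamma_k}{\delta_k-s},\quad Q_l(s)=\phi_lZ_l(s-\sigma_l),\quad R=(sI-L)^{-1},\quad G=sR,\quad H=G-I.$$
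The system gives $Y=Z+Q$ and $s(Z-P)=LY-x_o$. Hence
$$Z=GP+HQ-Rx_o,\qquad Y=G(P+Q)-Rx_o. \tag{11}$$
These formulas continue $Z$ and $Y$ meromorphically to $\mathbb C$, one vertical strip of width $\min_l\sigma_l$ at a time. By induction, all poles lie in $(\Lambda\cup\mathcal D)+S$. Here $\Lambda\subset\mathbb K$ is the spectrum of $L$, $\mathcal D=\{\delta_1,\dots,\delta_n\}$, and $S$ is the set of nonnegative integer combinations of the $\sigma_l$. Nonresonance has not been used so far.

At infinity, $G=\sum_{m\ge0}L^ms^{-m}$. By irreducibility, all entries of $G$ and all diagonal entries of $H$ are nonzero elements of $\mathbb K(s)$. Their zeros and poles therefore lie in $\mathbb K$.

Fix $k,l$ and put $\mu_r=\delta_k+r\sigma_l$ for integers $r\ge0$. By nonresonance, $\mu_r\notin\mathbb K$. Moreover, the only component of $P$ or $Q$ that can be singular at $\mu_r$ is $P_k$ if $r=0$, and $Q_l$ if $r\ge1$. Thus (11) gives $\operatorname{Res}_{\mu_0}Z=\operatorname{Res}_{\mu_0}Y=-\gamma_kG(\delta_k)e_k$ and, for $r\geq1$,
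$$\operatorname{Res}_{\mu_r}Z=\phi_lH(\mu_r)e_l\operatorname{Res}_{\mu_{r-1}}Z_l,\qquad \operatorname{Res}_{\mu_r}Y=\phi_lG(\mu_r)e_l\operatorname{Res}_{\mu_{r-1}}Z_l .$$
The residues $c_r=\operatorname{Res}_{\mu_r}Y_1$ are therefore all nonzero, and
$$c_0=-\gamma_kG_{1k}(\delta_k),\qquad \frac{c_1}{c_0}=\phi_lG_{1l}(\delta_k+\sigma_l)\frac{G_{lk}(\delta_k)}{G_{1k}(\delta_k)}, \tag{12}$$
$$\frac{c_{r+1}}{c_r}=\phi_lH_{ll}(\mu_r)\frac{G_{1l}(\mu_r+\sigma_l)}{G_{1l}(\mu_r)},\qquad r\ge1. \tag{13}$$

*Step 2: the rates.* Let $\Pi$ be the pole set of $Y_1=Y_1'$. It contains every $\delta_k+r\sigma_l$, so its image spans a space of dimension $2n$ in the rational vector space $\mathbb C/\mathbb K$. That image lies in the span of the $2n$ primed rates. These are therefore nonresonant too, and Step 1 applies to both systems.

Suppose that $\mu+r\omega\in\Pi$ for all integers $r\ge0$. Each term is uniquely the sum of an element of $\mathbb K$ and integer multiples of the unprimed rates. Along the progression, the part in $\mathbb K$ and the $\delta$-coefficients take finitely many values, while the $\sigma$-coefficients stay nonnegative. Hence $\omega\in S$. In particular $\sigma_l'\in S$ for every $l$, and by symmetry $S=S'$.

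The $\sigma_l$ are exactly the nonzero elements of $S$ that are not sums of two nonzero elements, so the sets $\{\sigma_l\}$ and $\{\sigma_l'\}$ coincide. Next,
$$\mathcal D\subseteq\Pi\setminus(\mathbb K+S)\subseteq\mathcal D+S.$$
So $\mathcal D$ is the set of minimal elements of the middle set, for the order in which $\mu\le\mu+\omega$ for $\omega\in S$. Thus $\mathcal D=\mathcal D'$.

Relabel the primed system so that $\sigma_l'=\sigma_l$ for all $l$. Its observed agent now has some label $o$, and $\delta'_{q(k)}=\delta_k$ for some permutation $q$.

*Step 3: the weights and amplitudes.* Put $\rho_l=G_{1l}/G'_{ol}\in\mathbb K(s)$. Equating (13) for the two systems gives
$$\rho_l(s+\sigma_l)=\rho_l(s)\,\frac{\phi_l'H_{ll}'(s)}{\phi_lH_{ll}(s)}$$
at infinitely many points, and hence identically. The zeros and poles of the right side lie in $\mathbb K$. Those of the left side lie in the disjoint set $\mathbb K-\sigma_l$. So $\rho_l$ is a nonzero constant in $\mathbb K$, and $\phi_lH_{ll}=\phi_l'H_{ll}'$. Expanding at infinity gives $\phi_l/\phi_l'=L_{ll}'/L_{ll}\in\mathbb K$. Also, $G_{11}=\rho_1G'_{o1}$ and $G(\infty)=G'(\infty)=I$ force $o=1$ and $\rho_1=1$.

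Put $\kappa_l=\rho_l\phi_l/\phi_l'\in\mathbb K\setminus\{0\}$ and $f_k=G'_{1,q(k)}/G_{1k}$. The second formula in (12) gives
$$G'_{l,q(k)}=\kappa_lG_{lk}f_k \tag{14}$$
at $s=\delta_k$. Both sides belong to $\mathbb K(s)$ and $\delta_k\notin\mathbb K$, so (14) holds identically.

Suppose $q(k)\ne k$. Taking $l=k$ in (14) gives $f_k(\infty)=0$, and taking $l=q(k)$ then gives $1=0$. So $q$ is the identity and $f_k=1/\rho_k$. At infinity, (14) now gives $\kappa_k=\rho_k$, that is, $\phi_k'=\phi_k$. Its coefficient of $1/s$ gives $L'_{lk}=\rho_lL_{lk}/\rho_k$. Since $L'\mathbf 1=0$, the vector $(1/\rho_k)_k$ lies in $\ker L$, so every $\rho_k$ equals $\rho_1=1$. Hence $L'=L$, and the formula for $c_0$ gives $\gamma'=\gamma$.

*Step 4: the initial states.* The two systems now have the same weights and masks. From here on, let $Z$, $Y$ and $Q$ denote the differences of their transforms. They satisfy (11) with $P=0$ and $x_o$ replaced by $x_o'-x_o$. All poles lie in $\Lambda+S$, and $Y_1=0$.

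Suppose $Z$ has a pole, and let $\lambda$ be one of least real part. Then $Q$ is holomorphic at $\lambda$, so $\lambda\in\Lambda$. Choose $l$ such that $Z_l$ is singular at $\lambda$. At $\lambda+\sigma_l$ the function $Q_l$ has a pole, while $R$ and all other $Q_m$ are holomorphic by nonresonance. Since $G_{1l}(\lambda+\sigma_l)\ne0$, the function $Y_1$ has a pole there. This contradiction shows that $Z$ is entire.

Because $H$ and $R$ tend to zero at infinity, there is $r_0$ such that
$$\|Z(s)\|_\infty\le1+\tfrac12\max_l\|Z(s-\sigma_l)\|_\infty\qquad\text{for }|s|\ge r_0 .$$
Choose $M\ge2$ bounding $\|Z\|_\infty$ on $\{\operatorname{Re}s\le-1\}\cup\{|s|\le r_0\}$. Induction over vertical strips gives $\|Z\|_\infty\le M$ on $\mathbb C$. By Liouville's theorem $Z$ is constant, and it tends to zero as $s\to-\infty$. Thus $Z=0$, and $x'=x$ by uniqueness of the Laplace transform. ∎

**Remark 2.** If $L$ is known, let $\mathbb K$ be the algebraic closure of the field generated by its entries. Whoever hears $y_i$ on an interval then determines $x_{o,i}$ exactly, and all other initial states up to an automorphism of $L$ fixing $i$. If the weights are rational and $n$ is known, keeping $L$ secret does not help: take $\mathbb K=\overline{\mathbb Q}$.

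Theorem 2 concerns exact data and makes no claim about numerical conditioning or resonant rates. It does not contradict [1], where the form of the mask is secret. It shows that this assumption cannot be dropped for the mask (1).

**Example 1.** Take the complete bipartite graph with two sides of size $m\ge2$ and unit weights. No closed neighborhood contains another. Consider what a single agent $j$ learns.

- With the mask (1), of known form and with nonresonant rates, it learns the initial state of each of its $m$ neighbors. It learns the remaining states up to their order.
- With the completion (8), every $x_{o,i}$ with $i\neq j$ is indiscernible, and $\dim\mathcal H=m-1$. The agent still learns all differences between the initial states of its neighbors. By Proposition 1(a), no vanishing mask can prevent this.
- With the weights and completion of Corollary 2, the components are $\{j\}$ and its complement, so $\dim\mathcal H=2m-2$. The compatible states are exactly those with the same $x_{o,j}$ and the same average.

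## 5 Conclusions

For monotone masks on balanced graphs, convergence and privacy can be arranged separately. Convergence depends only on the mask vanishing and on persistent connectivity. Optimal privacy against finitely many passive observers follows from a shift symmetry, which can be added to any vanishing monotone mask when the weights are known in advance. The symmetry needs public time profiles shared by the agents, but no shared secret. Choosing the decay rates in (1) independently at random has the opposite effect: once the form of the mask is known, it makes the network identifiable from one exact output. How accurately this identification can be done from noisy samples remains open.
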